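\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Emp}{\mathrm{Emp}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The rate distortion test at fixed distortion:\\ spheres versus compact groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the rate distortion test of uniformity with squared Euclidean distortion at a fixed distortion level. Let $\rho\in(0,1)$ be the correlation between a point and its reproduction. On every sphere the statistic exceeds $t$ with null probability at most $\exp(-nt/\rho^{2}+o(n))$, and the constant $\rho^{-2}$ cannot be improved. This follows from a sharp strong data processing inequality for the von Mises--Fisher kernel. On a compact connected irreducible group of unitary matrices we prove a lower bound showing that the same estimate fails at every such distortion level, unless the group is $\mathrm{U}(1)$ or $\mathrm{SU}(2)$ in its defining representation.
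\end{abstract}

\begin{IEEEkeywords}
Bahadur efficiency, compact group, hypercontractivity, rate distortion test, strong data processing, von Mises--Fisher distribution.
\end{IEEEkeywords}

\section{Introduction}

Information divergence governs the exponential decay of error probabilities, which makes it a natural statistic for testing goodness of fit. On a continuous sample space the empirical distribution must first be binned \cite{Tusnady,HV} or smoothed. Harremo\"{e}s \cite{H09} proposed to smooth it with the optimal kernel of a rate distortion problem. His analysis of Bahadur efficiency lets the distortion tend to zero, and rests on the estimate $e^{-nt}$ for the null probability that the statistic exceeds $t$. It is carried out on the circle, with compact groups indicated as the natural extension.

Any actual test uses a positive distortion. Compression makes the statistic smaller, so the exponent $t$ should improve, and we ask how far. Let $\rho$ be the correlation between a point and its reproduction under squared Euclidean distortion. Small perturbations of the null hypothesis show that no linear exponent better than $t/\rho^{2}$ is possible.

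We prove that $t/\rho^{2}$ is valid on every sphere. In fact the statistic divided by $\rho^{2}$ increases as the compression is reduced, from the Rayleigh statistic to the full divergence (Theorem \ref{mono}). This gives a bound on the level for every sample size, and a bound on the Bahadur efficiency that is exact for local alternatives. We then prove that the improvement stops there. Among compact connected irreducible groups of unitary matrices, the exponent $t/\rho^{2}$ is valid only for the two that are spheres. For all the others it fails at every nontrivial distortion level (Theorem \ref{groups}), and there are examples where it fails by an arbitrarily large factor.

The question is whether the kernel contracts divergence by the factor $\rho^{2}$. Ahlswede and G\'{a}cs \cite{AG} showed that such a contraction constant is at least the squared maximal correlation, and in general it is larger. Of the three examples in \cite{H09}, the constant is classical for the Gaussian one \cite{Gross}, and Gu and Polyanskiy \cite{GP} determined it for Hamming distortion. The third is the von Mises kernel. On spheres, sharp inequalities are known for the heat and Poisson semigroups \cite{Weissler,MW,Beckner}; see \cite{FI} for a related semigroup where the expected inequality fails. The von Mises--Fisher kernels are not a semigroup. They are mixtures of heat kernels \cite{HW}, and on the circle convexity then gives the constant $I_{\sqrt{2}}(\kappa)/I_{0}(\kappa)$ at concentration $\kappa$. For small $\kappa$ this has order $\kappa^{\sqrt2}$, whereas $\rho^{2}\sim\kappa^{2}/4$. On compact groups, contraction by one minus the minimum of the density is shown in \cite[proof of Lemma 22]{H09b}. We are not aware of a publication containing the sharp constant on spheres or the classification of groups.

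\section{The rate distortion test}

The sample space $\Omega$ will be a subset of the unit sphere in a Euclidean space $\mathcal{E}$ of dimension $N$, of one of the two kinds described below. It is also the reproduction alphabet, and the distortion is $|x-y|^{2}=2-2\,x\cdot y$. The null hypothesis is the invariant probability measure $U$ on $\Omega$. The optimal kernels are
\[
\Psi_{\kappa}(x,dy)=\frac{e^{\kappa\,x\cdot y}}{Z(\kappa)}\,U(dy),\qquad
Z(\kappa)=\int e^{\kappa\,x\cdot y}\,U(dy),\qquad 0<\kappa<\infty,
\]
where $Z$ does not depend on $x$; see \cite{Berger} and \cite[Theorem 11]{H09b}. The kernel is symmetric and preserves $U$, and we let it act on both measures and functions. Put $\rho=\rho(\kappa)=Z'(\kappa)/Z(\kappa)$. Its derivative $\rho'$ is a variance, hence positive, and $\rho$ increases from $0$ to $1$. The distortion level is $2-2\rho$. In both examples
\begin{equation}
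\int x\,dU=0,\qquad\int(a\cdot x)^{2}\,dU=\frac{|a|^{2}}{N}\quad(a\in\mathcal{E}),\qquad
\int y\,\Psi_{\kappa}(x,dy)=\rho x. \label{moments}
\end{equation}

\begin{example}[Directional data]\label{exS}
Let $\Omega$ be the unit sphere of $\mathbb{R}^{N}$, $N\geq2$. Then $\Psi_{\kappa}$ is the von Mises--Fisher kernel, $\rho=I_{N/2}(\kappa)/I_{N/2-1}(\kappa)$ is a ratio of modified Bessel functions, and (\ref{moments}) holds by symmetry. Angular data correspond to $N=2$.
\end{example}

\begin{example}[Compact groups]\label{exG}
Let $\Omega=G$ be a nontrivial closed connected subgroup of $\mathrm{U}(m)$ that acts irreducibly on $\mathbb{C}^{m}$. This covers the image of any compact connected group under a nontrivial irreducible representation. Let $\mathcal{E}$ be the real linear span of $G$, with $x\cdot y=\re\tr(x^{\ast}y)/m$, and let $\one$ be the identity matrix. Left and right translations and $x\mapsto x^{\ast}$ are isometries of $\mathcal{E}$ that preserve $U$.

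We check (\ref{moments}). The matrix $\int x\,dU$ projects onto the fixed vectors, so it is zero. An eigenspace of the second moment operator of $U$ is a two-sided ideal of the algebra $\mathcal{E}$, and so is its orthogonal complement. The component of $\one$ in the eigenspace is therefore a nonzero central idempotent. By Schur's lemma it equals $\one$, so the eigenspace is all of $\mathcal{E}$. Finally, the mean of $\Psi_{\kappa}(\one,\cdot)$ is Hermitian and commutes with $G$, so it equals $\rho\one$, and translation gives the last identity.

The groups $\mathrm{U}(1)$ with $m=1$ and $\mathrm{SU}(2)$ with $m=2$ are the spheres with $N=2$ and $N=4$.
\end{example}

Let $\Emp_{n}$ be the empirical distribution of an iid sample $X_{1},\dots,X_{n}$. The test rejects for large values of
\[
T_{n}=F_{\kappa}(\Emp_{n}),\qquad\text{where}\quad F_{\kappa}(Q)=D(\Psi_{\kappa}Q\Vert U).
\]
Logarithms are natural. Since divergence is nonnegative, every distribution $R$ satisfies
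\begin{equation}
\int\Psi_{\kappa}\phi\,dR\leq F_{\kappa}(R)\qquad\text{if $\phi$ is continuous and }\int e^{\phi}\,dU=1, \label{gibbs}
\end{equation}
with equality when $e^{\phi}$ is the density of $\Psi_{\kappa}R$.

\section{The exponent of the level}

Define
\[
J_{\kappa}(t)=\inf\{D(Q\Vert U):F_{\kappa}(Q)\geq t\}.
\]
The following application of Sanov's theorem holds in both examples.

\begin{lemma}\label{sanov}
If $t>0$ and $J_{\kappa}(t)<\infty$, then the infimum is attained, $J_{\kappa}$ is continuous at $t$, and
\[
-\frac{1}{n}\log U^{n}(T_{n}\geq t)\rightarrow J_{\kappa}(t).
\]
\end{lemma}

\begin{IEEEproof}
The functional $F_{\kappa}$ is weakly continuous and $D(\cdot\Vert U)$ has compact level sets. Hence there is a minimizer $Q$, and the nondecreasing function $J_{\kappa}$ is left continuous.

Let $e^{\phi}$ be the density of $\Psi_{\kappa}Q$ and put $\psi=\Psi_{\kappa}\phi$. By (\ref{gibbs}), $\int\psi\,dU\leq0<F_{\kappa}(Q)=\int\psi\,dQ$. Thus $\psi$ is a nonconstant real analytic function on the connected manifold $\Omega$. Its level sets are null for $U$ and hence for $Q$, so the open set $\{\psi>F_{\kappa}(Q)\}$ is not empty. Let $R$ be $U$ conditioned on this set, and put $Q_{s}=(1-s)Q+sR$ for $0<s<1$. Then $F_{\kappa}(Q_{s})>t$ by (\ref{gibbs}), and $\limsup_{s\to0}D(Q_{s}\Vert U)\leq J_{\kappa}(t)$ by convexity. This proves right continuity. It also shows that the infima of the divergence over $\{F_{\kappa}\geq t\}$ and $\{F_{\kappa}>t\}$ agree, so Sanov's theorem \cite{DZ} gives the limit.
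\end{IEEEproof}

Suppose that $P$ generates the data, with $F_{\kappa}(P)>0$ and $D(P\Vert U)<\infty$. Then $T_{n}\rightarrow F_{\kappa}(P)$ almost surely, and by the lemma the attained level decreases with exponent $J_{\kappa}(F_{\kappa}(P))$. The best exponent of any test is $D(P\Vert U)$ \cite{Bahadur}, so the Bahadur efficiency is
\begin{equation}
e_{\kappa}(P)=\frac{J_{\kappa}(F_{\kappa}(P))}{D(P\Vert U)}. \label{eff}
\end{equation}

If $Q$ has density $1+\varepsilon\,a\cdot x$ with $|a|=1$, then (\ref{moments}) gives $D(Q\Vert U)\sim\varepsilon^{2}/(2N)$ and $F_{\kappa}(Q)\sim\rho^{2}\varepsilon^{2}/(2N)$ as $\varepsilon\to0$. Therefore
\begin{equation}
\limsup_{t\downarrow0}J_{\kappa}(t)/t\leq\rho^{-2}. \label{ceiling}
\end{equation}

The value $t/\rho^{2}$ has a practical meaning, which we shall not need in the proofs. As for the Sobolev tests of \cite{Gine}, the null limit of $2nT_{n}$ is a sum of independent $\chi_{1}^{2}$ variables weighted by the squared nontrivial eigenvalues of $\Psi_{\kappa}$. When $\rho$ is the largest of these eigenvalues, $t/\rho^{2}$ is the exponent that the limit law predicts. On spheres this is always the case, by Lemma \ref{bessel} below. On a group it is the case at least for small $\kappa$, because the density of the kernel is $1+\kappa\,x\cdot y+O(\kappa^{2})$. So the question is whether levels read off from the limit law are safe on the exponential scale.

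\section{Between the extreme values of $\kappa$}

Let $\bar{x}$ be the mean of a distribution $Q$. For small $\kappa$ the density of $\Psi_{\kappa}Q$ is $1+\kappa\,\bar{x}\cdot y+O(\kappa^{2})$, and $\rho\sim\kappa/N$. For $\kappa\to\infty$ we have $\Psi_{\kappa}Q\rightarrow Q$ weakly, so we can use lower semicontinuity and data processing. In both examples we get
\begin{equation}
\lim_{\kappa\rightarrow0}\frac{F_{\kappa}(Q)}{\rho^{2}}=\frac{N}{2}|\bar{x}|^{2},\qquad
\lim_{\kappa\rightarrow\infty}\frac{F_{\kappa}(Q)}{\rho^{2}}=D(Q\Vert U). \label{limits}
\end{equation}
For $Q=\Emp_{n}$ the first limit is a multiple of the Rayleigh statistic, as observed for the circle in \cite{H09}.

In the rest of this section $\Omega$ is a sphere. We shall show that the passage between the two limits is monotone. The idea is to regard $\kappa$ as the radial coordinate in $\mathbb{R}^{N}$, so that all the smoothed densities together solve one elliptic equation.

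By the Funk--Hecke formula, the kernel $e^{r\,x\cdot y}$ multiplies spherical harmonics of degree $k$ by
\[
z_{k}(r)=\Gamma(N/2)\,(2/r)^{N/2-1}I_{k+N/2-1}(r).
\]
This is $r^{k}$ times a power series in $r^{2}$ with positive coefficients, and Bessel's equation reads
\begin{equation}
z_{k}''+\frac{N-1}{r}z_{k}'=\Big(1+\frac{c_{k}}{r^{2}}\Big)z_{k},\qquad c_{k}=k(k+N-2). \label{ode}
\end{equation}
The eigenvalues of $\Psi_{r}$ are $\lambda_{k}=z_{k}/z_{0}>0$, and $\lambda_{1}=\rho$. Put $w=r^{N-1}z_{0}^{2}$ and $\mu_{k}=\lambda_{k}'/\lambda_{k}$. From (\ref{ode}) we obtain
\begin{equation}
(w\lambda_{k}')'=c_{k}r^{-2}w\lambda_{k},\qquad(w\mu_{k})'=w\,(c_{k}r^{-2}-\mu_{k}^{2}). \label{sturm}
\end{equation}
The next lemma is of a familiar type for ratios of Bessel functions (compare \cite{SS}), and we include a direct proof.

\begin{lemma}\label{bessel}
For $k\geq1$ and $r>0$ we have $\mu_{k}\geq k\mu_{1}>0$ and $\lambda_{k}\leq\rho^{k}$.
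\end{lemma}

\begin{IEEEproof}
Since $w'/w=(N-1)/r+2\rho$, equation (\ref{sturm}) gives $(w(\rho-r\rho'))'=2w\rho^{2}>0$. As $w(0)=0$, it follows that $0<\mu_{1}<1/r$. Hence $u=\rho^{k}$ satisfies
\[
(wu')'=wu\Big(\frac{k(N-1)}{r^{2}}+k(k-1)\mu_{1}^{2}\Big)\leq c_{k}r^{-2}wu.
\]
By (\ref{sturm}), $w(\lambda_{k}'u-\lambda_{k}u')$ is nondecreasing. It vanishes at $0$, so $\mu_{k}\geq u'/u=k\mu_{1}$. Thus $\lambda_{k}/\rho^{k}$ is nondecreasing, and its limit at infinity is at most $1$.
\end{IEEEproof}

Write $\Ent(f)=\int f\log f\,dU-\int f\,dU\,\log\int f\,dU$, and take all norms with respect to $U$. We use the logarithmic Sobolev inequality of Beckner \cite{Beckner}, due to Weissler \cite{Weissler} on the circle. It states that a smooth function $f\geq0$ on the sphere, with component $f^{(k)}$ of degree $k$, satisfies
\begin{equation}
\Ent(f^{2})\leq2\sum_{k\geq1}k\,\Vert f^{(k)}\Vert_{2}^{2}. \label{beckner}
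\end{equation}
For a function $h$ on $\mathbb{R}^{N}$, put $h_{r}(y)=h(ry)$ for $y\in\Omega$, and
\[
\mathcal{D}_{r}(h)=\frac{1}{w(r)}\int_{0}^{r}w(s)\int|(\nabla h)(sy)|^{2}\,U(dy)\,ds.
\]

\begin{lemma}\label{trace}
If $h$ is smooth and positive and $r>0$, then $2\mathcal{D}_{r}(h)\geq\mu_{1}(r)\Ent(h_{r}^{2})$. The inequality is strict unless $\int h_{s}\,dU$ is constant for $0\leq s\leq r$.
\end{lemma}

\begin{IEEEproof}
Splitting the gradient into radial and tangential parts gives
\[
\int|(\nabla h)(sy)|^{2}\,U(dy)=\sum_{k\geq0}\Big(\Vert\partial_{s}h_{s}^{(k)}\Vert_{2}^{2}+c_{k}s^{-2}\Vert h_{s}^{(k)}\Vert_{2}^{2}\Big).
\]
For $k\geq1$, equation (\ref{sturm}) gives
\begin{align*}
\frac{d}{ds}\Big(w\mu_{k}\Vert h_{s}^{(k)}\Vert_{2}^{2}\Big)
&=w\Big((c_{k}s^{-2}-\mu_{k}^{2})\Vert h_{s}^{(k)}\Vert_{2}^{2}+2\mu_{k}\langle h_{s}^{(k)},\partial_{s}h_{s}^{(k)}\rangle\Big)\\
&\leq w\Big(c_{k}s^{-2}\Vert h_{s}^{(k)}\Vert_{2}^{2}+\Vert\partial_{s}h_{s}^{(k)}\Vert_{2}^{2}\Big).
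\end{align*}
The differentiated expression tends to $0$ as $s\to0$, because $\mu_{k}=O(1/s)$ and $\Vert h_{s}^{(k)}\Vert_{2}=O(s)$. Integrating and summing, we get
\[
\mathcal{D}_{r}(h)\geq\sum_{k\geq1}\mu_{k}(r)\Vert h_{r}^{(k)}\Vert_{2}^{2}.
\]
Now apply Lemma \ref{bessel} and (\ref{beckner}). The discarded term $k=0$ is positive unless $\int h_{s}\,dU$ is constant.
\end{IEEEproof}

\begin{theorem}\label{mono}
Let $\Omega$ be the unit sphere of $\mathbb{R}^{N}$, $N\geq2$. For every distribution $Q\neq U$, the ratio $F_{\kappa}(Q)/\rho(\kappa)^{2}$ is strictly increasing in $\kappa$. Consequently, for all $Q$ and all $\kappa>0$,
\begin{equation}
D(\Psi_{\kappa}Q\Vert U)\leq\rho^{2}D(Q\Vert U), \label{sdpi}
\end{equation}
and $\rho^{2}$ is the best constant. Moreover, for $1<p\leq q<\infty$, the inequality $\Vert\Psi_{\kappa}f\Vert_{q}\leq\Vert f\Vert_{p}$ holds for all $f$ if and only if $\rho^{2}\leq(p-1)/(q-1)$.
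\end{theorem}

\begin{IEEEproof}
Define a smooth positive function on $\mathbb{R}^{N}$ by
\[
v(x)=\frac{\int e^{x\cdot y}\,Q(dy)}{z_{0}(|x|)}.
\]
Then $v_{r}$ is the density of $\Psi_{r}Q$. Numerator and denominator both solve $\Delta u=u$, so $\operatorname{div}(z_{0}^{2}\nabla v)=0$. For smooth $\varphi$ on $(0,\infty)$ it follows that $\operatorname{div}(z_{0}^{2}\nabla\varphi(v))=z_{0}^{2}\varphi''(v)|\nabla v|^{2}$. The divergence theorem on the ball of radius $r$ gives
\begin{equation}
\frac{d}{dr}\int\varphi(v_{r})\,dU=\frac{1}{w(r)}\int_{0}^{r}w(s)\int\big(\varphi''(v)|\nabla v|^{2}\big)(sy)\,U(dy)\,ds. \label{green}
\end{equation}

Take $\varphi(v)=v\log v$. By Lemma \ref{trace},
\[
\frac{d}{dr}F_{r}(Q)=4\mathcal{D}_{r}(\sqrt{v})\geq2\,\frac{\rho'(r)}{\rho(r)}\,F_{r}(Q).
\]
Equality requires $\int\sqrt{v_{r}}\,dU=\sqrt{v(0)}=1$. This forces $v_{r}=1$, and then $Q=U$ because all $\lambda_{k}$ are positive. So the ratio is strictly increasing for $Q\neq U$. Inequality (\ref{sdpi}) follows from (\ref{limits}), and the densities $1+\varepsilon\,a\cdot x$ show that its constant is optimal.

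For the last statement we use the differentiation argument of Gross \cite{Gross}. For fixed $q>1$, (\ref{green}) and Lemma \ref{trace} give
\[
\frac{d}{dr}\int v_{r}^{q}\,dU=\frac{4(q-1)}{q}\,\mathcal{D}_{r}(v^{q/2})\geq\frac{2(q-1)}{q}\,\mu_{1}\Ent(v_{r}^{q}).
\]
With $q=q(r)=1+(p-1)/\rho(r)^{2}$ we therefore have
\[
\frac{d}{dr}\log\Vert v_{r}\Vert_{q(r)}\geq\frac{\Ent(v_{r}^{q})}{q^{2}\int v_{r}^{q}\,dU}\,\big(q'+2(q-1)\mu_{1}\big)=0.
\]
If $Q$ has a continuous density $f$, then $v_{r}\rightarrow f$ uniformly and $q(r)\rightarrow p$ as $r\rightarrow\infty$. Hence $\Vert\Psi_{\kappa}f\Vert_{q(\kappa)}\leq\Vert f\Vert_{p}$. General $f$ follow by scaling, approximation and $|\Psi_{\kappa}f|\leq\Psi_{\kappa}|f|$, and smaller $q$ by monotonicity of the norms. Necessity follows by expanding both norms to second order for $f=1+\varepsilon\,a\cdot x$.
\end{IEEEproof}

\section{Bahadur efficiency}

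We can now describe the test on spheres at any fixed compression.

\begin{theorem}\label{bahadur}
Let $\Omega$ be the unit sphere of $\mathbb{R}^{N}$, $N\geq2$, and fix $\kappa>0$. Then $J_{\kappa}(t)>t/\rho^{2}$ for all $t>0$, and $J_{\kappa}(t)\sim t/\rho^{2}$ as $t\rightarrow0$. If $0<D(P\Vert U)<\infty$, then
\begin{equation}
e_{\kappa}(P)\geq\frac{D(\Psi_{\kappa}P\Vert U)}{\rho^{2}D(P\Vert U)}, \label{effbound}
\end{equation}
and the right-hand side increases to $1$ with $\kappa$. If $P_{\varepsilon}$ has density $1+\varepsilon u$, where $u\neq0$ is bounded with mean zero, then
\[
\lim_{\varepsilon\rightarrow0}e_{\kappa}(P_{\varepsilon})=\frac{\Vert\Psi_{\kappa}u\Vert_{2}^{2}}{\rho^{2}\Vert u\Vert_{2}^{2}}.
\]
\end{theorem}

\begin{IEEEproof}
If $J_{\kappa}(t)$ is finite, apply Theorem \ref{mono} to a minimizer, for which (\ref{sdpi}) is strict. Together with (\ref{ceiling}) this proves the statements about $J_{\kappa}$. The statements about (\ref{effbound}) follow from (\ref{eff}), (\ref{limits}) and Theorem \ref{mono}. Finally, $F_{\kappa}(P_{\varepsilon})\sim\varepsilon^{2}\Vert\Psi_{\kappa}u\Vert_{2}^{2}/2$ and $D(P_{\varepsilon}\Vert U)\sim\varepsilon^{2}\Vert u\Vert_{2}^{2}/2$.
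\end{IEEEproof}

\begin{example}[Directional data continued]
Against a harmonic of degree $k$ the local efficiency is $(\lambda_{k}/\lambda_{1})^{2}\leq\rho^{2k-2}$. For angular data it is $(I_{k}(\kappa)/I_{1}(\kappa))^{2}$. Thus $\inf_{P}e_{\kappa}(P)=0$ for every fixed $\kappa$, so the parameter cannot be kept fixed in the efficiency statement of \cite{H09}.
\end{example}

The exponent also has a version for finite samples, with a prefactor that does not depend on $n$. For binned data, bounds on the moment generating function were given in \cite{Agrawal}. Our proof uses the method of mixtures \cite{Robbins} with a shifted Gaussian prior, as in PAC-Bayesian arguments \cite{Catoni}.

\begin{theorem}\label{finite}
Let $\Omega$ be the unit sphere of $\mathbb{R}^{N}$, $N\geq2$, let $\kappa>0$, and put $V=Z(2\kappa)/Z(\kappa)^{2}-1$. For all $n\geq1$, $t>0$ and $0<\delta\leq1/2$,
\[
U^{n}(T_{n}\geq t)\leq\exp\Big(-(1-\delta)\frac{nt}{\rho^{2}}+\frac{\log^{2}(2/\delta)}{\delta}\,\frac{V}{\rho^{2}}\Big).
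\]
\end{theorem}

\begin{IEEEproof}
Put $\varepsilon=\delta/2$, $L=\log(1/\varepsilon)>1$ and $\tau=L^{2}/(n\varepsilon\rho^{2})$. Let $(Y_{j})$ be a real orthonormal basis of the spherical harmonics of positive degree, with $\Psi_{\kappa}Y_{j}=\ell_{j}Y_{j}$. Let $W=\sum_{j}\xi_{j}\ell_{j}Y_{j}$, where the $\xi_{j}$ are independent centered Gaussians of variance $\tau$. Since $\lambda_{k}\leq\rho^{k}$, the series converges uniformly almost surely. By Parseval's identity each $W(x)$ has variance $\tau V$. The mixture
\[
M=\mathbb{E}_{\xi}\prod_{i=1}^{n}\frac{e^{W(X_{i})}}{\int e^{W}dU}
\]
has mean $1$ under $U^{n}$. We bound it from below for a fixed sample.

Let $f$ be the density of $\Psi_{\kappa}\Emp_{n}$, and put $\phi=\log((1-\varepsilon)f+\varepsilon)$ and $h=\rho^{-2}\Psi_{\kappa}\phi$. Since $\phi\geq(1-\varepsilon)\log f$,
\[
\sum_{i}h(X_{i})=\frac{n}{\rho^{2}}\int f\phi\,dU\geq(1-\varepsilon)\frac{nT_{n}}{\rho^{2}}.
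\]
If $R$ has density proportional to $e^{h}$, then (\ref{gibbs}) and (\ref{sdpi}) give
\[
\log\int e^{h}dU=\int h\,dR-D(R\Vert U)\leq\rho^{-2}F_{\kappa}(R)-D(R\Vert U)\leq0.
\]
Where $f\geq1$ we have $\phi^{2}\leq\log^{2}f\leq2(f\log f-f+1)$. Where $f<1$, convexity gives $|\phi|\leq L(1-f)$, and $(1-f)^{2}\leq2(f\log f-f+1)$. Hence $\int\phi^{2}dU\leq2L^{2}T_{n}$.

Shift $\xi_{j}$ by $b_{j}=\rho^{-2}\int\phi Y_{j}\,dU$. This adds $h$ to $W$, up to a constant that cancels in $M$, and $\sum_{j}b_{j}^{2}\leq2L^{2}T_{n}/\rho^{4}$. The Cameron--Martin formula and Jensen's inequality yield
\[
\log M\geq\sum_{i}h(X_{i})-n\,\mathbb{E}_{\xi}\log\int e^{h+W}dU-\frac{1}{2\tau}\sum_{j}b_{j}^{2}.
\]
By Jensen's inequality again, $\mathbb{E}_{\xi}\log\int e^{h+W}dU\leq\log\int e^{h}dU+\tau V/2\leq\tau V/2$. Therefore
\[
\log M\geq(1-\varepsilon)\frac{nT_{n}}{\rho^{2}}-\frac{n\tau V}{2}-\frac{L^{2}T_{n}}{\tau\rho^{4}}
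=(1-\delta)\frac{nT_{n}}{\rho^{2}}-\frac{L^{2}V}{\delta\rho^{2}},
\]
and Markov's inequality completes the proof.
\end{IEEEproof}

\section{Compact groups}

We now prove the lower bound. Throughout this section $G$ is a group as in Example \ref{exG}, other than $\mathrm{U}(1)$ with $m=1$ and $\mathrm{SU}(2)$ with $m=2$. Put $g(x)=\one\cdot x$, and let $\gamma_{3}$ and $\gamma_{4}$ be the third and fourth cumulants of $g$ under $U$. The first step is the count of tensor summands that underlies Larsen's alternative \cite{Katz}.

\begin{lemma}\label{cumulants}
We have $\gamma_{3}\geq0$ and $\gamma_{4}\geq0$. Moreover, $U$ is not the uniform distribution on the unit sphere of $\mathcal{E}$.
\end{lemma}

\begin{IEEEproof}
Our assumptions imply $m\geq2$. Let $\chi$ be the trace, so that $g=\re\chi/m$. Every integral $\int\chi^{a}\bar{\chi}^{b}\,dU$ is the dimension of a space of invariant tensors and is nonnegative. In particular $\gamma_{3}\geq0$. The integral $\int|\chi|^{4}dU$ is at least the number of irreducible summands of $\mathbb{C}^{m}\otimes\mathbb{C}^{m}$. The symmetric and antisymmetric squares provide at least two.

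If $\int\chi^{2}dU=0$, then $\int(\re\chi)^{2}dU=1/2$ and $\int(\re\chi)^{4}dU\geq\frac{6}{16}\int|\chi|^{4}dU\geq3/4$. Thus $\gamma_{4}\geq0$.

Otherwise $\chi$ is real, $\int\chi^{2}dU=1$, and one of the two squares contains a line of fixed tensors. If this line were the whole square, we would have $m=2$ and $G\subseteq\mathrm{SU}(2)$. Proper closed connected subgroups of $\mathrm{SU}(2)$ are abelian and hence reducible, so this is the excluded case. There are therefore at least three summands, so $\int\chi^{4}dU\geq3$ and again $\gamma_{4}\geq0$.

Under the uniform distribution on the sphere, $g$ has fourth moment $3/(N(N+2))<3/N^{2}$, so its fourth cumulant is negative.
\end{IEEEproof}

For the classical groups of large rank both cumulants vanish, so a second source of strict inequality is needed. Let $\sigma(y)$ be the variance of $g$ under $\Psi_{\kappa}(y,\cdot)$.

\begin{lemma}\label{variance}
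For every $\kappa>0$ the function $\sigma$ has mean $(1-\rho^{2})/N$ and is not constant on $G$.
\end{lemma}

\begin{IEEEproof}
We first show that
\begin{equation}
\rho'+\rho^{2}+\frac{N-1}{\kappa}\,\rho>1. \label{strict}
\end{equation}
Following Schoenberg \cite{Schoenberg}, expand $e^{r\,x\cdot y}=\sum_{k}z_{k}(r)\sum_{j}Y_{kj}(x)Y_{kj}(y)$ in real orthonormal harmonics of the whole unit sphere of $\mathcal{E}$. Integrating both variables over $G$ gives
\[
Z(r)=\sum_{k\geq0}a_{k}z_{k}(r),\qquad a_{k}=\sum_{j}\Big(\int Y_{kj}\,dU\Big)^{2}\geq0.
\]
By Lemma \ref{cumulants}, $a_{k}>0$ for some $k\geq1$. The $a_{k}$ grow at most polynomially, while the $z_{k}$ decay faster than exponentially on compact subsets of $\mathbb{C}$. So we may differentiate termwise, and (\ref{ode}) gives
\[
Z''+\frac{N-1}{r}Z'-Z=r^{-2}\sum_{k}a_{k}c_{k}z_{k}>0.
\]
Division by $Z$ proves (\ref{strict}).

Let $X$ have distribution $\Psi_{\kappa}(\one,\cdot)$, and let $C$ be its covariance operator on $\mathcal{E}$. Then $yX$ has distribution $\Psi_{\kappa}(y,\cdot)$ and $g(yX)=y^{\ast}\cdot X$, so $\sigma(y^{\ast})=y\cdot Cy$. The trace of $C$ is $1-\rho^{2}$, and (\ref{moments}) gives the mean of $\sigma$. Differentiating $\mathbb{E}X=\rho\one$ with respect to $\kappa$ gives $C\one=\rho'\one$.

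Choose $A$ in the Lie algebra of $G$ with $|A|=1$, and put $y_{s}=\exp(sA)$. Both $A$ and $A^{2}$ lie in $\mathcal{E}$, and $A^{2}\cdot\one=-1$ because $A^{\ast}=-A$. The function $s\mapsto\log\int e^{\kappa\,y_{s}\cdot x}\,U(dx)$ is constant, and its second derivative at $0$ is $\kappa^{2}A\cdot CA-\kappa\rho$. Hence
\[
A\cdot CA=\rho/\kappa.
\]
Suppose that $\sigma$ is constant. Its value at $\one$ then gives $\rho'=(1-\rho^{2})/N$. The second derivative of $y_{s}\cdot Cy_{s}$ at $0$ is $2A\cdot CA-2\rho'$ and must vanish, so $\rho/\kappa=\rho'$. These two identities make the left-hand side of (\ref{strict}) equal to $1$, a contradiction.
\end{IEEEproof}

\begin{theorem}\label{groups}
Let $G$ be a nontrivial closed connected irreducible subgroup of $\mathrm{U}(m)$, other than $\mathrm{U}(1)$ with $m=1$ and $\mathrm{SU}(2)$ with $m=2$. For every $\kappa>0$ there are $c,t_{0}>0$ such that, for each $t\in(0,t_{0})$,
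\[
U^{n}(T_{n}\geq t)\geq\exp\Big(-n\Big(\frac{t}{\rho^{2}}-ct^{2}\Big)+o(n)\Big).
\]
Inequality (\ref{sdpi}) fails for the distribution with density proportional to $e^{\varepsilon g}$, for all sufficiently small $\varepsilon>0$.
\end{theorem}

\begin{IEEEproof}
Put $\Lambda=\log Z$ and let $Q_{\varepsilon}$ have density $e^{\varepsilon g-\Lambda(\varepsilon)}$. The mean of $g$ is $\Lambda'(\varepsilon)$ under $Q_{\varepsilon}$, and by (\ref{moments}) it is $\rho\Lambda'(\varepsilon)$ under $\Psi_{\kappa}Q_{\varepsilon}$. Thus
\begin{align*}
D(Q_{\varepsilon}\Vert U)&=\varepsilon\Lambda'(\varepsilon)-\Lambda(\varepsilon),\\
F_{\kappa}(Q_{\varepsilon})&=D(\Psi_{\kappa}Q_{\varepsilon}\Vert Q_{\rho\varepsilon})+\rho^{2}\varepsilon\Lambda'(\varepsilon)-\Lambda(\rho\varepsilon),
\end{align*}
and we obtain the identity
\begin{equation}
F_{\kappa}(Q_{\varepsilon})-\rho^{2}D(Q_{\varepsilon}\Vert U)
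=D(\Psi_{\kappa}Q_{\varepsilon}\Vert Q_{\rho\varepsilon})+\big(\rho^{2}\Lambda(\varepsilon)-\Lambda(\rho\varepsilon)\big). \label{identity}
\end{equation}
The second term equals
\[
\frac{\gamma_{3}}{6}\rho^{2}(1-\rho)\varepsilon^{3}+\frac{\gamma_{4}}{24}\rho^{2}(1-\rho^{2})\varepsilon^{4}+O(\varepsilon^{5}).
\]
For the first term, the logarithm of the density of $\Psi_{\kappa}Q_{\varepsilon}$ is $\rho\varepsilon g+\varepsilon^{2}\sigma/2-\Lambda(\varepsilon)+O(\varepsilon^{3})$, uniformly on $G$. Since $\Lambda(\varepsilon)=\varepsilon^{2}/(2N)+O(\varepsilon^{3})$,
\[
u:=\log\frac{d\Psi_{\kappa}Q_{\varepsilon}}{dQ_{\rho\varepsilon}}=\frac{\varepsilon^{2}}{2}\Big(\sigma-\frac{1-\rho^{2}}{N}\Big)+O(\varepsilon^{3}).
\]
Consequently
\[
D(\Psi_{\kappa}Q_{\varepsilon}\Vert Q_{\rho\varepsilon})=\int(ue^{u}-e^{u}+1)\,dQ_{\rho\varepsilon}
=\frac{\varepsilon^{4}}{8}\operatorname{Var}_{U}(\sigma)+O(\varepsilon^{5}).
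\]
By Lemmas \ref{cumulants} and \ref{variance}, (\ref{identity}) is at least a positive multiple of $\varepsilon^{4}$ for small $\varepsilon>0$. The quantity $t=F_{\kappa}(Q_{\varepsilon})\sim\rho^{2}\varepsilon^{2}/(2N)$ is continuous in $\varepsilon$, so it takes all small positive values. For these values $J_{\kappa}(t)\leq D(Q_{\varepsilon}\Vert U)\leq t/\rho^{2}-ct^{2}$ with some $c>0$, and Lemma \ref{sanov} applies.
\end{IEEEproof}

Together with Theorem \ref{bahadur} this gives a classification. For a group as in Example \ref{exG} and any one value of $\kappa$, the bound $J_{\kappa}(t)\geq t/\rho^{2}$ holds for all $t$ if and only if the group is one of the two spheres.

\begin{example}[Rotations]
For $\mathrm{SO}(3)$ with $m=3$ we have $N=9$ and $\int\chi^{3}dU=1$, so $\gamma_{3}=1/27$. The proof gives
\[
J_{\kappa}(t)\leq\frac{t}{\rho^{2}}-\frac{1-\rho}{6}\Big(\frac{2t}{\rho^{2}}\Big)^{3/2}+O(t^{2}).
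\]
Thus rotation matrices and unit quaternions fall on opposite sides of the classification.
\end{example}

\begin{example}[An unbounded loss]
Let $G$ be the image of $\mathrm{SU}(2)$ in its irreducible representation of dimension $m\geq3$. The character is real, so $N=m^{2}$. The elements of $\mathrm{SU}(2)$ with eigenvalues $e^{\pm i\theta}$, $0\leq\theta\leq1/m$, have Haar measure
\[
\frac{2}{\pi}\int_{0}^{1/m}\sin^{2}\theta\,d\theta\geq(3m)^{-3},
\]
and their images satisfy $g\geq\cos1>1/2$. Let $Q$ be the image of Haar measure conditioned on this set. Then $D(Q\Vert U)\leq3\log(3m)$, while (\ref{limits}) gives $F_{\kappa}(Q)/\rho^{2}>m^{2}/8$ for all sufficiently small $\kappa$. For such $\kappa$ and $t=F_{\kappa}(Q)$ we get
\[
J_{\kappa}(t)\leq\frac{24\log(3m)}{m^{2}}\cdot\frac{t}{\rho^{2}}.
\]
So no universal multiple of $t/\rho^{2}$ is a valid exponent on groups, even when $\rho$ is the largest nontrivial eigenvalue.
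\end{example}

\section{Discussion}

On spheres the rate distortion statistic has a natural normalization. After division by $\rho^{2}$ it obeys the same exponential bound at every distortion level, and for every sample it grows as the compression is reduced. Less compression therefore improves the guaranteed efficiency (\ref{effbound}). The price appears in the term $V/\rho^{2}$ of Theorem \ref{finite}, which plays the role of the number of bins.

Identity (\ref{identity}) explains why groups behave differently. In the normality test both terms on its right-hand side vanish. On a sphere the first term is offset by the second, which is negative for small $\varepsilon$ because a coordinate has negative fourth cumulant. On the other groups the third and fourth cumulants of the real part of the trace are nonnegative, and nothing offsets the first term. This does not rule out Bahadur efficiency on groups when the distortion tends to zero, which is the situation considered in \cite{H09}.

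We have not determined the best contraction constant for the groups in Theorem \ref{groups}, not even for $\mathrm{SO}(3)$. The classification also leaves out reducible representations and disconnected groups. For finite groups a different argument would be needed, since Lemma \ref{variance} differentiates along a one-parameter subgroup.

\end{document}
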